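# A Short Proof that the Aggregation Ratio of TxtFex₂ is 5/6

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine $\mathbf{TxtFex}_2$-identifies a language if, on every text for the language, it eventually uses at most two grammars, and these are correct. Jain and Sharma proved that a team of such machines can be replaced by a single machine when its success ratio exceeds 5/6, and that this fails for some team of six machines of which five must succeed. We give a short, self-contained proof of both statements. The hard step of the original simulation, a construction governed by six invariants, is replaced by one rule for coloring a sequence of finite sets. The separation is obtained from a table with five rows and uses no recursion theorem.

## 1 Introduction

This paper gives a simpler proof of the theorem of Jain and Sharma [5] that determines when one vacillating learner can do the work of a team. We begin with an informal account of the problem.

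In Gold's model [4], a machine reads a *text*, that is, a listing of a recursively enumerable language, and conjectures a grammar after each item. It $\mathbf{TxtEx}$-identifies the language if on every text its conjectures settle on one correct grammar. Vacillatory identification, studied by Osherson and Weinstein [7] and by Case [2], allows several correct grammars in the limit. The criterion $\mathbf{TxtFex}_2$ allows two. A team of $n$ machines has *success ratio* $m/n$ if at least $m$ of its members have to identify each target language. Which members do so may depend on the language.

For $\mathbf{TxtEx}$, Osherson, Stob, and Weinstein [6] showed that teams gain nothing at ratios above 2/3 and do gain at 2/3. Jain and Sharma showed that the corresponding threshold for $\mathbf{TxtFex}_2$ is 5/6. The difficulty of their simulation lies in the following task. We are given $r$ grammars, of which at least $w>2r/5$ generate an unknown language $L$, and must compute two grammars of which one generates $L$. Their solution tracks two disjoint groups of grammars, the degree of agreement within each group, and a changing assignment of the groups to the two outputs. It is verified through six invariants, by an induction with cases and subcases.

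Our solution looks at one group at a time. Whenever a group of $w$ grammars is found to agree on a suitable finite set, we put that set into one of the two outputs, chosen as follows.

> Use the same output as last time, unless the present group shares fewer than half of its members with the previous group.

A one-paragraph counting argument shows that each output receives an increasing sequence of sets. The pigeonhole principle then shows that one of the outputs is $L$.

For the separation we keep the finite combinatorial moves of [5] but simplify the construction around them. One member of the team is just the learner of finite sets, and the other five read their grammars off the least number in the text. This makes the operator recursion theorem unnecessary.

Section 2 fixes the definitions. Section 3 states the theorem, identifies the ideas taken from earlier work, and gives the proof.

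## 2 Preliminaries

### 2.1 Notation

We write $N$ for $\{0,1,2,\ldots\}$, $\operatorname{card}(S)$ for the size of $S$, and $\subset$ for proper inclusion. Let $W_0,W_1,\ldots$ be an acceptable numbering of the recursively enumerable (r.e.) subsets of $N$, also called *languages*. The number $q$ is a *grammar* for $W_q$. The finite set $W_{q,t}$ is the part of $W_q$ enumerated in $t$ steps. We use the s-m-n theorem [8] in the following form: if a set is enumerated by an algorithm with parameters, then a grammar for it can be computed from the parameters.

### 2.2 Learning Machines

SEQ is the set of finite sequences over $N\cup\{\#\}$. The set of numbers occurring in a sequence $\sigma$ is $\operatorname{content}(\sigma)$. A *text* for $L$ is an infinite sequence $T$ over $N\cup\{\#\}$ with content $L$, and $T[t]$ is its prefix of length $t$.

As in [5], a *learning machine* is a total computable map from SEQ to $N$. We fix an effective list $\psi_0,\psi_1,\ldots$ of all partial computable maps from SEQ to $N$. Every learning machine occurs in this list.

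**Definition 1** [2, 7] A machine $\mathbf M$ $\mathbf{TxtFex}_2$-*identifies* $L$ if for every text $T$ for $L$ there are grammars $q,q'$ for $L$, possibly equal, such that $\mathbf M(T[t])\in\{q,q'\}$ for all sufficiently large $t$. A collection of languages belongs to $\mathbf{TxtFex}_2$ if some machine $\mathbf{TxtFex}_2$-identifies all its members.

From now on, "identifies" means "$\mathbf{TxtFex}_2$-identifies".

### 2.3 Team Learning

**Definition 2** [5] Let $1\le m\le n$. A collection $\mathcal L$ belongs to $\mathbf{Team}^m_n\mathbf{TxtFex}_2$ if there are machines $\mathbf M_1,\ldots,\mathbf M_n$, not necessarily distinct, such that every $L\in\mathcal L$ is identified by $\mathbf M_i$ for at least $m$ values of $i$.

Taking $n$ copies of one machine shows that $\mathbf{TxtFex}_2\subseteq\mathbf{Team}^m_n\mathbf{TxtFex}_2$.

## 3 Results

### 3.1 Previously Known Results

The result to be proved is the following.

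**Theorem 1** (Jain and Sharma [5, Theorems 10 and 11])

*(a) If $1\le m\le n$ and $m/n>5/6$, then $\mathbf{Team}^m_n\mathbf{TxtFex}_2=\mathbf{TxtFex}_2$.*

*(b) $\mathbf{TxtFex}_2\subset\mathbf{Team}^5_6\mathbf{TxtFex}_2$.*

We know of no proof other than theirs. Our comparisons and numbered citations refer to the report version of [5].

Several parts of our argument come from that paper: the conversion between vacillation and pairs of grammars (Lemma 1), the statement of Lemma 3 (their Lemma 4), the deduction of part (a) from it, and the moves in Lemma 4, which streamline steps 2.1–2.4 of their diagonalization. The search in part (b) is a form of the locking sequence argument of Blum and Blum [1].

The proof of Lemma 3 uses delayed copies of enumerations to pass from r.e. sets to finite sets. This device, together with the closing pigeonhole argument, appears in the work of Shekhovtsov, Vereshchagin, and Zakharov on randomized enumeration [9, Section 3].

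Lemma 2 is an on-line partition into chains, of the kind Felsner [3] studied for up-growing orders. For general such orders of width two, he showed that three chains are needed. In Lemma 2 the sizes of the overlaps between groups let us manage with two. That lemma is the main new ingredient. Everything we use from the works just mentioned is proved below.

### 3.2 Vacillation and Pairs of Grammars

It is convenient to work with machines that converge in the ordinary sense.

**Definition 3** A *pair machine* is a total computable map from SEQ to $N^2$. It *covers* $L$ if, on every text for $L$, its output is eventually a constant pair, at least one member of which is a grammar for $L$.

**Lemma 1** *(a) For every learning machine there is a pair machine covering all the languages it identifies.*

*(b) For every pair machine there is a learning machine identifying all the languages it covers.*

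PROOF. (a) Output the two most recent distinct conjectures of the given machine, in numerical order. If there has been only one, output it twice. On a text for an identified language, either the machine is eventually constant or exactly two conjectures recur forever. In both cases the pair stabilizes and contains a correct grammar.

(b) Define the *score* of $q$ on $T[t]$ to be the largest $s\le t$ such that $W_{q,t}$ and $\operatorname{content}(T[t])$ have the same elements below $s$. Output the member of the current pair with the higher score, or the first member in case of a tie.

Let $T$ be a text for a covered language $L$. If $W_q=L$, the score of $q$ tends to infinity. If $W_q$ and $L$ differ at $x$, the score is eventually at most $x$. So from some point on, only correct members of the limiting pair are output. ∎

### 3.3 Aggregation above 5/6

In the next two lemmas, $r$ and $w$ are positive integers with $2r/5<w\le r$. A *group* is a subset of $\{1,\ldots,r\}$ with exactly $w$ elements.

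**Lemma 2** *Let $(P_0,F_0),(P_1,F_1),\ldots$ be a finite or infinite sequence of groups $P_k$ and sets $F_k$ such that*

$$j\le k\ \text{ and }\ P_j\cap P_k\neq\emptyset\quad\Longrightarrow\quad F_j\subseteq F_k. \tag{1}$$

*Color the index $0$ red. Color each further index red or blue, changing color from $k$ to $k+1$ exactly when $\operatorname{card}(P_k\cap P_{k+1})<w/2$. Then $F_j\subseteq F_k$ whenever $j<k$ have the same color.*

PROOF. Suppose that $j<k$ and $F_j\not\subseteq F_k$. By (1), $P_j$ and $P_k$ are disjoint, so the set $Z=\{1,\ldots,r\}-(P_j\cup P_k)$ has $r-2w<w/2$ elements. No $P_l$ with $j\le l\le k$ meets both $P_j$ and $P_k$, since (1) would then give $F_j\subseteq F_l\subseteq F_k$. Each such $P_l$ therefore lies within one of the two *sides*

$$P_j\cup Z\qquad\text{and}\qquad P_k\cup Z,$$

and within only one, since it is larger than $Z$. Two groups on opposite sides share at most $\operatorname{card}(Z)<w/2$ elements. Two groups on the same side share at least $2w-(w+\operatorname{card}(Z))>w/2$ elements. Thus, as $l$ runs from $j$ to $k$, the color changes exactly when the side changes. Since $P_j$ and $P_k$ are on opposite sides, $j$ and $k$ have different colors. ∎

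**Lemma 3** *From grammars $p_1,\ldots,p_r$, not necessarily distinct, one can compute a pair $G(p_1,\ldots,p_r)$ that contains a grammar for every language $L$ such that $W_{p_i}=L$ for at least $w$ values of $i$.*

PROOF. For each $i$ we keep a finite snapshot $S_i$ of $W_{p_i}$, initially empty. A group may refresh its snapshots once each of its members has enumerated all of them. The groups take turns in a fixed cyclic order.

**Begin {Stage $t$}**

1. Let $P$ be the group whose turn it is, and let $F=\bigcup_{i\in P}S_i$.
2. If $F\subseteq W_{p_i,t}$ for all $i\in P$, then record $(P,F)$ and set $S_i:=W_{p_i,t}$ for all $i\in P$.

**End {Stage $t$}**

Let $(P_0,F_0),(P_1,F_1),\ldots$ be the records, in order. When record $k$ is made, every $i\in P_k$ satisfies

$$\text{old }S_i\ \subseteq\ F_k\ \subseteq\ \text{new }S_i\ \subseteq\ W_{p_i}. \tag{2}$$

In particular, snapshots never shrink. If $j<k$ and $i\in P_j\cap P_k$, then $S_i$ contains $F_j$ after record $j$, so $F_j\subseteq F_k$. Hence (1) holds.

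Color the records as in Lemma 2, and let $B_c$ be the union of the sets $F_k$ of color $c$. Each record can be colored as soon as it is made. So $B_{\rm red}$ and $B_{\rm blue}$ are r.e. uniformly in $p_1,\ldots,p_r$, and we let $G$ return grammars for them.

Now let $Q$ be a group with $W_{p_i}=L$ for all $i\in Q$. Some $i\in Q$ belongs to $P_k$ for infinitely many $k$. Otherwise the snapshots of the members of $Q$ would eventually be fixed finite subsets of $L$. Then $Q$ would pass the test in step 2 at all its sufficiently late turns, a contradiction.

Fix such an $i$, and an infinite set $K$ of indices, all of one color $c$, such that $i\in P_k$ for $k\in K$. By Lemma 2 the sets of color $c$ increase with their indices, so

$$B_c=\bigcup_{k\in K}F_k .$$

By (2), this union is contained in $W_{p_i}=L$. Conversely, $S_i$ is refreshed at arbitrarily late stages, so each $x\in L$ eventually enters $S_i$. By (2) again, $x\in F_k$ for all large $k\in K$. Hence $B_c=L$. ∎

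PROOF OF THEOREM 1(a). Let $\mathcal L\in\mathbf{Team}^m_n\mathbf{TxtFex}_2$. By Lemma 1(a) there are $n$ pair machines such that every $L\in\mathcal L$ is covered by at least $m$ of them. Put $r=2m$ and $w=2m-n$. The hypothesis $6m>5n$ says exactly that $w>2r/5$, so Lemma 3 applies.

Define a pair machine $\mathbf H$ as follows. On $T[t]$, find for each of the $n$ machines the last time up to $t$ at which its output changed, taking $0$ if it has not changed. Select the $m$ machines for which this time is earliest, breaking ties by index. List their current $2m$ grammars in order of machine index, and output $G$ of this list.

Let $T$ be a text for $L\in\mathcal L$. The time of last change is eventually constant for a machine that converges on $T$, and tends to infinity for any other machine. At least $m$ machines converge. Therefore the selection, and with it the list, eventually stops changing.

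At most $n-m$ of the machines finally selected fail to cover $L$. So at least $m-(n-m)=w$ entries of the final list are grammars for $L$. By Lemma 3, $\mathbf H$ covers $L$. By Lemma 1(b), $\mathcal L\in\mathbf{TxtFex}_2$. ∎

### 3.4 Failure of Aggregation at 5/6

We first defeat two fixed grammars.

**Lemma 4** *Given a finite set $D$, distinct numbers $a,b\notin D$, and grammars $q,q'$, one can uniformly enumerate five pairs of sets $(X_i,Y_i)$, $1\le i\le5$, such that*

*(a) all ten sets contain $D$ and are contained in $D\cup\{a,b\}$, and*

*(b) some set $L\notin\{W_q,W_{q'}\}$ occurs in at least four of the pairs.*

PROOF. Enumerate $W_q$ and $W_{q'}$, and pass through up to three phases.

- Phase 0 starts at once.
- Phase 1 starts if and when $a$ has appeared in one of $W_q,W_{q'}$ and $b$ in the other.
- After that, phase 2 starts if and when an element of $\{a,b\}$ is found in both $W_q$ and $W_{q'}$. Let $c$ be the other element of $\{a,b\}$.

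The table shows what the sets $(X_i,Y_i)$ contain in each phase in addition to $D$. The sets only grow along each row, so the table describes an enumeration.

| $i$ | Phase 0 | Phase 1 | Phase 2 |
|:-:|:-:|:-:|:-:|
| 1 | $(a,\ \emptyset)$ | $(ab,\ \emptyset)$ | $(ab,\ c)$ |
| 2 | $(b,\ \emptyset)$ | $(ab,\ \emptyset)$ | $(ab,\ c)$ |
| 3 | $(a,\ b)$ | $(ab,\ b)$ | $(ab,\ b)$ |
| 4 | $(b,\ a)$ | $(ab,\ a)$ | $(ab,\ a)$ |
| 5 | $(a,\ b)$ | $(a,\ b)$ | $(a,\ b)$ |

Part (a) is clear. For (b), consider the last phase that starts.

*Phase 0.* The set $D\cup\{a\}$ occurs in pairs 1, 3, 4, 5, and $D\cup\{b\}$ occurs in pairs 2, 3, 4, 5. If both belonged to $\{W_q,W_{q'}\}$, phase 1 would start. Let $L$ be one that does not.

*Phase 1.* The set $L=D\cup\{a,b\}$ occurs in pairs 1, 2, 3, 4. Both $W_q$ and $W_{q'}$ meet $\{a,b\}$, so if either were $L$, phase 2 would start.

*Phase 2.* The set $L=D\cup\{c\}$ occurs in pairs 1, 2, 5 and in one of pairs 3, 4. It omits an element common to $W_q$ and $W_{q'}$. ∎

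PROOF OF THEOREM 1(b). We attack $\psi_e$ using languages with least element $e$. The idea is to go through all guesses about where, and on which two grammars, $\psi_e$ becomes locked. We apply Lemma 4 to each guess and move on when the guess proves false.

Fix $e$ and let $L_e=\{e,e+1,\ldots\}$. A *guess* is a triple $(\sigma,q,q')\in\mathrm{SEQ}\times N^2$ with $\operatorname{content}(\sigma)\subseteq L_e$. It is *refuted* if there is an extension $\tau$ of $\sigma$, with content in $L_e$, such that $\psi_e(\tau)$ is defined and is not in $\{q,q'\}$. This is an r.e. condition, uniformly in $e$.

Effectively in $e$, list all guesses as $(\sigma_k,q_k,q'_k)$, $k\in N$, and choose numbers $d_k\ge e$ such that

$$d_{k+1}\ge d_k+2\qquad\text{and}\qquad \operatorname{content}(\sigma_k)\subseteq D_k:=\{e,\ldots,d_k\}.$$

Let $(X_i^k,Y_i^k)$ be the pairs given by Lemma 4 for $D_k$, $a=d_k+1$, $b=d_k+2$, and $q_k,q'_k$. All these sets lie between $D_k$ and $D_{k+1}$. Call $k$ *reached* if all guesses with smaller index are refuted, and put

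$$X_i(e)=\bigcup_{k\text{ reached}}X_i^k,\qquad Y_i(e)=\bigcup_{k\text{ reached}}Y_i^k\qquad(1\le i\le5).$$

These sets are r.e. uniformly in $e$, so grammars for them can be computed from $e$.

For $1\le i\le5$, consider the pair machine that outputs these grammars for $X_i(e)$ and $Y_i(e)$, where $e$ is the least number read so far, or $0$ if none has been read. Lemma 1(b) turns it into a machine $\mathbf M_i$ that identifies every nonempty $L$ with $L\in\{X_i(\min L),Y_i(\min L)\}$. Let $\mathbf M_6$ output a canonical grammar for the set of numbers read so far. It identifies every finite language.

Let $\mathcal L$ be the collection of languages identified by at least five of $\mathbf M_1,\ldots,\mathbf M_6$. By definition, $\mathcal L\in\mathbf{Team}^5_6\mathbf{TxtFex}_2$. Given any learning machine $\mathbf M=\psi_e$, we find a member of $\mathcal L$ that it does not identify.

*Case 1: Every guess for $e$ is refuted.* Then $X_i(e)=L_e$ for $1\le i\le5$, so $L_e\in\mathcal L$. Take a list of pairs $(q,q')$ in which every pair occurs infinitely often, and build a text in rounds $s=0,1,\ldots$, starting from the empty sequence. In round $s$, append $e+s$. Then extend the resulting sequence $\sigma$ to a sequence $\tau$ refuting $(\sigma,q,q')$, where $(q,q')$ is pair number $s$. This yields a text for $L_e$ on which, for every $q$ and $q'$, the output of $\mathbf M$ is infinitely often outside $\{q,q'\}$. So $\mathbf M$ does not identify $L_e$.

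*Case 2: Some guess for $e$ is not refuted.* Let $k$ be the least index of such a guess. The sets contributed by smaller indices lie within $D_k$, so $X_i(e)=X_i^k$ and $Y_i(e)=Y_i^k$. Lemma 4 gives a finite set $L\notin\{W_{q_k},W_{q'_k}\}$, with $D_k\subseteq L\subseteq L_e$, that occurs in four of these pairs. Since $\min L=e$, four of $\mathbf M_1,\ldots,\mathbf M_5$ identify $L$. So does $\mathbf M_6$, and hence $L\in\mathcal L$.

As $\operatorname{content}(\sigma_k)\subseteq L$, some text for $L$ extends $\sigma_k$. Beyond $\sigma_k$ on this text, $\mathbf M$ outputs only $q_k$ or $q'_k$, because guess $k$ is not refuted. Neither is a grammar for $L$, so $\mathbf M$ does not identify $L$.

Therefore $\mathcal L\notin\mathbf{TxtFex}_2$. ∎

## 4 Conclusion

The simulation uses the ratio 5/6 through a single inequality, $r-2w<w/2$. It says that two disjoint groups leave so few indices over that, for groups lying on the two sides in Lemma 2, the size of an overlap tells whether the side has changed. The algorithm can therefore follow the sides without knowing which two groups define them, and this is why it does not have to maintain a second group.

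The argument depends on there being just two sides. We make no claim about the aggregation ratios of $\mathbf{TxtFex}_b$, where $b$ grammars are allowed in the limit, for finite $b\ge3$. That question was left open in [5].

## References

[1] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[2] J. Case. The power of vacillation. In D. Haussler and L. Pitt, editors, *Proceedings of the Workshop on Computational Learning Theory*. Morgan Kaufmann, 1988.

[3] S. Felsner. On-line chain partitions of orders. *Theoretical Computer Science*, 175(2):283–292, 1997.

[4] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[5] S. Jain and A. Sharma. On aggregating teams of learning machines. SCS&E Report 9405, University of New South Wales, March 1994. Journal version: *Theoretical Computer Science*, 137(1):85–108, 1995.

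[6] D. Osherson, M. Stob, and S. Weinstein. Aggregating inductive expertise. *Information and Control*, 70:69–95, 1986.

[7] D. Osherson and S. Weinstein. Criteria of language learning. *Information and Control*, 52:123–138, 1982.

[8] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, New York, 1967.

[9] A. Shekhovtsov, N. Vereshchagin, and G. Zakharov. Enumerating complexity revisited. arXiv:2312.04187.
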